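# Tight Bounds for α-Bisubmodular Maximization When the Objective Is Defined Only on the Independent Sets of a Matroid

Claude

*Autonomous unpublished manuscript*

## Abstract

The greedy algorithm has ratio $\alpha/(2\alpha+1)$ for maximizing an α-bisubmodular function $f$ under a matroid constraint. Its proof needs only that $f(\mathbf 0)\ge0$ and that $f$ is α-bisubmodular on each independent set. We show that under these two assumptions the optimal ratio is exactly $\sqrt{\alpha^2+\alpha}-\alpha$, for every $\alpha\in(0,1]$. A randomized algorithm attains it in the running time of greedy, and any better constant requires a number of value queries exponential in the rank. For $\alpha\ge(\sqrt2-1)/2$ the lower bound holds even for functions that are nonnegative on all feasible solutions. We also consider nonnegative functions that are α-bisubmodular everywhere. For these, the ratio $\alpha/(2\alpha+1)$ of greedy is tight, and $2/(3+\sqrt{5+4/\alpha})$ is the optimal ratio among deterministic algorithms that add elements irrevocably and see only marginal gains at their current solution.

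**Keywords:** α-Bisubmodular function; Matroid constraint; Value oracle; Inapproximability; Greedy algorithm

**2020 Mathematics Subject Classification:** 68W25; 68Q17; 90C27

## 1 Introduction

Fix $\alpha\in(0,1]$ and a set $E$ of $n$ elements, and write $3^E$ for the family of ordered pairs of disjoint subsets of $E$. For $\mathbf x=(X_1,X_2)$ and $\mathbf y=(Y_1,Y_2)$, put $Z_i=X_i\cup Y_i$ and

$$\mathbf x\sqcap\mathbf y=(X_1\cap Y_1,\,X_2\cap Y_2),\quad \mathbf x\sqcup\mathbf y=(Z_1\setminus Z_2,\,Z_2\setminus Z_1),\quad \mathbf x\,\dot\sqcup\,\mathbf y=(Z_1,\,Z_2\setminus Z_1).$$

Given $A\subseteq E$, we say that $f$ is *α-bisubmodular on $A$* if all $\mathbf x,\mathbf y\in3^A$ satisfy

$$f(\mathbf x)+f(\mathbf y)\ge f(\mathbf x\sqcap\mathbf y)+\alpha f(\mathbf x\sqcup\mathbf y)+(1-\alpha)f(\mathbf x\,\dot\sqcup\,\mathbf y).\tag{1.1}$$

For $A=E$ this is the notion of Huber, Krokhin and Powell [(7), 2014]. The case $\alpha=1$ is bisubmodularity, that is, $k$-submodularity with $k=2$.

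For nonnegative functions without a constraint, Iwata, Tanigawa and Yoshida [(8; 9), 2013, 2016] obtained the ratio $2\sqrt\alpha/(1+\sqrt\alpha)^2$, as well as $8/25$ for all $\alpha$, and gave an oracle bound of $1/2$. Sakaue [(11), 2017] proved that greedy has ratio $1/2$ for monotone $k$-submodular functions under a matroid constraint. The paper [(1)] carried this argument over to non-monotone α-bisubmodular functions. Its algorithm, GREEDY, repeatedly adds the feasible element and label of largest marginal gain, and has ratio $\alpha/(2\alpha+1)$.

More is now known at $\alpha=1$, for nonnegative functions that are bisubmodular on $E$. Chen et al. [(4), 2026] obtained $\sqrt2-1$ under a matroid constraint and $1/2$ under a cardinality constraint. They also showed that their step-by-step accounting cannot certify more than $\sqrt2-1$ for rules that randomize between the two best labels. Wang, Wang and Yang [(13), 2026] then reached $0.48$ for matroids by a continuous method.

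In this paper we ask how far the guarantee of [(1)] can be improved under the assumptions that its proof uses. That proof never refers to the value of an infeasible solution, and it needs nonnegativity only at $\mathbf 0=(\emptyset,\emptyset)$. Let $(E,\mathcal I)$ be a matroid of rank $r$, write $\operatorname{supp}(\mathbf x)=X_1\cup X_2$, and call $\mathbf x$ *feasible* if $\operatorname{supp}(\mathbf x)\in\mathcal I$. We call a real function on the feasible solutions *locally α-bisubmodular* if it is α-bisubmodular on every $A\in\mathcal I$. Objectives defined only on a matroid were studied in the monotone submodular case by Liu, Chong and Pezeshki [(10), 2019].

Define

$$\rho(\alpha)=\frac1{1+\sqrt{1+1/\alpha}}=\sqrt{\alpha^2+\alpha}-\alpha,\qquad \sigma(\alpha)=\frac{2}{3+\sqrt{5+4/\alpha}},\qquad \alpha_0=\frac{\sqrt2-1}{2}\approx0.207.$$

Our results are as follows.

1. For locally α-bisubmodular functions with $f(\mathbf 0)\ge0$, the optimal ratio of a randomized algorithm with polynomially many queries is $\rho(\alpha)$ (Theorems 3.1 and 3.2). Thus the loss factor $1+1/\alpha$ in the analysis of [(1)] can be replaced by its square root, and by nothing smaller. The lower bound holds on every matroid of large rank with sufficiently many disjoint bases. It uses nonnegative functions when $\alpha\ge\alpha_0$.
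2. For nonnegative functions that are α-bisubmodular on $E$, the optimal ratio of a deterministic algorithm that accesses $f$ as GREEDY does is $\sigma(\alpha)$. The ratio of GREEDY itself is exactly $\alpha/(2\alpha+1)$, so it is optimal among these algorithms only at $\alpha=1$ (Theorem 4.1).

| $\alpha$ | $\alpha/(2\alpha+1)$ | $\sigma(\alpha)$ | $\rho(\alpha)$ |
|---|---|---|---|
| $1$ | 0.333 | 0.333 | 0.414 |
| $1/2$ | 0.250 | 0.303 | 0.366 |
| $1/4$ | 0.167 | 0.264 | 0.309 |
| $\to0$ | $\sim\alpha$ | $\sim\sqrt\alpha$ | $\sim\sqrt\alpha$ |

At $\alpha=1$ the achievable ratio $\sqrt2-1$ is that of [(4)], and our contribution is the lower bound against all algorithms. It shows that the ratios $0.48$ and $1/2$ above depend on bisubmodularity outside the feasible region. Neither is attainable even if $f$ is nonnegative, bisubmodular and available for queries on all sets of size at most $1.15r$.

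Our oracle bound hides a random solution inside a symmetric function, following Feige, Mirrokni and Vondrák [(5), 2011] and Vondrák [(12), 2013]. Its piecewise quadratic form is related to the monotone instance in [(9), 2016]. The new ingredient is the way the second label pays for the negative gains of the first. The model in our second result is in the spirit of priority algorithms [(2), 2003] and myopic algorithms [(6), 2014]. Our algorithms are analysed with the sequence of intermediate solutions used in [(14; 9; 11; 1)].

## 2 Preliminaries

We write $\mathbf x(e)=i$ if $e\in X_i$, and $\mathbf x(e)=0$ if $e\notin\operatorname{supp}(\mathbf x)$. The relation $\mathbf x\preceq\mathbf y$ means that $X_1\subseteq Y_1$ and $X_2\subseteq Y_2$. When $\mathbf x(e)=0$, let $\mathbf x+(e,i)$ be the result of giving $e$ the label $i\in\{1,2\}$, and put

$$\Delta_{e,i}f(\mathbf x)=f(\mathbf x+(e,i))-f(\mathbf x).$$

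Let $\mathcal I(\mathbf x)$ be the set of elements $e\notin\operatorname{supp}(\mathbf x)$ with $\operatorname{supp}(\mathbf x)\cup\{e\}\in\mathcal I$. We write $t^+=\max\{t,0\}$. The problem is

$$\mathrm{OPT}=\max\{f(\mathbf x):\operatorname{supp}(\mathbf x)\in\mathcal I\}.\tag{2.1}$$

The following characterization is from [(7), 2014]. We include a short proof.

**Lemma 2.1.** A function $f$ is α-bisubmodular on $A$ if and only if, for all $\mathbf x\preceq\mathbf y$ in $3^A$, all $e\in A\setminus\operatorname{supp}(\mathbf y)$ and $i\in\{1,2\}$,

$$\Delta_{e,i}f(\mathbf x)\ge\Delta_{e,i}f(\mathbf y)\qquad\text{(orthant submodularity)},\tag{2.2}$$

$$\alpha\Delta_{e,1}f(\mathbf y)+\Delta_{e,2}f(\mathbf y)\ge0\qquad\text{($\alpha$-pairwise monotonicity)}.\tag{2.3}$$

*Proof.* Applying (1.1) to $\mathbf x+(e,i)$ and $\mathbf y$ gives (2.2). Applying it to $\mathbf y+(e,1)$ and $\mathbf y+(e,2)$ gives (2.3).

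For the converse, we use induction on the number of elements to which $\mathbf x$ and $\mathbf y$ give different nonzero labels. If there are none, (1.1) is ordinary submodularity and follows from (2.2). Otherwise we may assume by symmetry that $\mathbf x(e)=1$ and $\mathbf y=\mathbf y'+(e,2)$. By the induction hypothesis for $\mathbf x$ and $\mathbf y'$, the left side of (1.1) minus the right side is at least

$$\alpha\Delta_{e,1}f(\mathbf x\sqcup\mathbf y)+\Delta_{e,2}f(\mathbf y').$$

The solutions $\mathbf x\sqcup\mathbf y$ and $\mathbf y'$ have a common upper bound in $3^A$ that leaves $e$ unlabelled. So (2.2) and (2.3) show that this quantity is nonnegative. □

The next lemma collects two facts used in [(11; 1)].

**Lemma 2.2.** (a) If $f$ is locally α-bisubmodular, then some optimal solution of (2.1) has a base as its support.

(b) Let $B$ be a base, $A\subseteq B$, $e\notin A$ and $A\cup\{e\}\in\mathcal I$. Then $(B\setminus\{e'\})\cup\{e\}$ is a base for some $e'\in B\setminus A$, where $e'=e$ if $e\in B$.

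*Proof.* By (2.3), each $e\in\mathcal I(\mathbf x)$ has a label with nonnegative gain, which gives (a). For (b) with $e\notin B$, extend $A\cup\{e\}$ to a base by elements of $B$, and let $e'$ be the one element of $B$ left out. □

To hide a base we use a theorem of Chekuri, Vondrák and Zenklusen [(3), 2010]: for every point $z$ in the base polytope of a matroid, there is a random base $O$ such that $\Pr[T\subseteq O]\le\prod_{e\in T}z_e$ for all $T\subseteq E$.

**Lemma 2.3.** Let $\delta>0$, and suppose that the matroid has $K\ge2/\delta$ pairwise disjoint bases. There is a random base $O$ such that, for every $N$ and every $A\subseteq E$ with $|A|\le N$,

$$\Pr\big[|A\cap O|>\delta N\big]\le \exp(-\delta N/6).$$

*Proof.* Let $z$ be the average of the indicator vectors of the $K$ bases. Then

$$\mathbb E\,2^{|A\cap O|}=\sum_{T\subseteq A}\Pr[T\subseteq O]\le(1+1/K)^N\le\exp(\delta N/2).$$

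Now apply Markov's inequality and $\ln2-1/2>1/6$. □

Both of our algorithms are cases of the following procedure, with parameters $\theta,\pi\in[0,1]$. It selects elements as GREEDY does, but may choose a different label when the two gains of the selected element are close. For $\theta=1$ it is GREEDY.

**The algorithm SKEW$(\theta,\pi)$:**

- step 1: $\mathbf s\leftarrow\mathbf 0$
- step 2: Repeat steps 3–6 exactly $r$ times
- step 3: Choose $e\in\mathcal I(\mathbf s)$ and $i\in\{1,2\}$ maximizing $\Delta_{e,i}f(\mathbf s)$
- step 4: $w\leftarrow\Delta_{e,i}f(\mathbf s)$ and $v\leftarrow\Delta_{e,3-i}f(\mathbf s)$
- step 5: If $v\le\theta w$, then $\mathbf s(e)\leftarrow i$
- step 6: Otherwise, $\mathbf s(e)\leftarrow1$ with probability $\pi$ and $\mathbf s(e)\leftarrow2$ with probability $1-\pi$
- step 7: Return $\mathbf s$

Its running time is $O(rn(IO+EO))$, where $IO$ and $EO$ are the costs of one independence query and one value query.

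## 3 Randomized case

We first prove the lower bound, in a form that allows $f$ to be α-bisubmodular and available for queries on all sets of size at most $\lambda r$. Taking $\lambda=1$ and restricting $f$ to the feasible solutions gives the bound for locally α-bisubmodular functions.

**Theorem 3.1.** Fix $\alpha\in(0,1]$, $\lambda\ge1$ and $\varepsilon>0$. There are constants $K$, $r_0$ and $\gamma>0$ with the following property. Take any matroid of rank $r\ge r_0$ with $K$ pairwise disjoint bases. Take any randomized algorithm that knows the matroid, makes at most $\exp(\gamma r)$ value queries with supports of size at most $\lambda r$, and returns a feasible $\mathbf s$. Then there is a function $f$ with $f(\mathbf 0)=0$ and $\mathrm{OPT}>0$, α-bisubmodular on every set of size at most $\lambda r$, for which

$$\mathbb E f(\mathbf s)\le(\lambda\rho(\alpha)+\varepsilon)\,\mathrm{OPT}.$$

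If $\alpha\ge\alpha_0$, then $f$ is also nonnegative on all solutions with support of size at most $\lambda r$. If $\alpha<\alpha_0$, this nonnegativity can be required at the price of replacing $\rho(\alpha)$ by $(\sqrt2-1)(\alpha+\frac12)$.

The condition on the matroid holds, for example, for uniform matroids with $n\ge Kr$ and for the graphic matroids of large complete graphs.

*Proof.* Let $a\in(0,1)$, to be chosen at the end. Let $0<\delta<\min\{a,1/\lambda\}$ and $N=\lfloor\lambda r\rfloor$. Define two nondecreasing concave functions on $[0,\infty)$,

$$g(t)=\int_0^t(a-\tau)^+\,d\tau,\qquad h(t)=\alpha\int_0^t(1-a-\tau)^+\,d\tau.$$

For $p,q\ge0$ put

$$t=p+\min\{q,\delta\},\qquad u=(q-\delta)^+,\qquad H(p,q)=g(t)+u(a-t).$$

Note that $t+u=p+q$. For $O\subseteq E$ define

$$f_O(X_1,X_2)=H\!\left(\frac{|X_1\setminus O|}{N},\frac{|X_1\cap O|}{N}\right)+h\!\left(\frac{|X_2|}{N}\right).\tag{3.1}$$

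Clearly $f_O(\mathbf 0)=0$. The term $u(a-t)$ rewards a solution that finds the hidden set $O$. It can also make the gain of label 1 negative, and $h$ compensates for this as long as the support has size at most $N$.

*α-Bisubmodularity.* The function $H$ is continuous and piecewise polynomial. Its right partial derivatives are

$$H_p=(a-t)^+-u,\qquad H_q=\begin{cases}(a-t)^+&\text{if }q<\delta,\\ a-t&\text{if }q\ge\delta.\end{cases}$$

Both $t$ and $u$ are nondecreasing in $p$ and $q$, and $a-t\le(a-t)^+$. Hence $H_p$ and $H_q$ are nonincreasing in both variables. Moreover, both are at least $a-t-u=a-p-q$.

The gain $\Delta_{e,1}f_O(\mathbf x)$ depends only on $e$ and $X_1$. It is the integral, over a segment of length $1/N$, of $H_q$ if $e\in O$ and of $H_p$ otherwise. The gain $\Delta_{e,2}f_O(\mathbf x)$ depends only on $|X_2|$ and is an increment of the concave function $h$. So (2.2) holds. The lower bounds on the derivatives give

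$$\Delta_{e,1}f_O(\mathbf x)\ge\frac1N\left(a-\frac{|X_1|}N-\frac1{2N}\right),\qquad \Delta_{e,2}f_O(\mathbf x)\ge\frac\alpha N\left(1-a-\frac{|X_2|}N-\frac1{2N}\right).$$

Therefore

$$\alpha\Delta_{e,1}f_O(\mathbf x)+\Delta_{e,2}f_O(\mathbf x)\ge\frac{\alpha\,\big(N-1-|\operatorname{supp}(\mathbf x)|\big)}{N^2},$$

which is nonnegative whenever $|\operatorname{supp}(\mathbf x)\cup\{e\}|\le N$. By Lemma 2.1, $f_O$ is α-bisubmodular on every set of size at most $N$.

*Nonnegativity.* Suppose that $|\operatorname{supp}(\mathbf x)|\le N$, so that $t+u\le1$. We always have $h\ge0$, and $H\ge0$ if $t\le a$. If $t>a$, then $u+(t-a)\le1-a$, and so

$$H=\frac{a^2}2-u(t-a)\ge\frac{a^2}2-\frac{(1-a)^2}4.$$

Thus $f_O(\mathbf x)\ge0$ provided that $a\ge\sqrt2-1$.

*The gap.* Say that $\mathbf x$ *misses* $O$ if $|X_1\cap O|\le\delta N$. In that case $u=0$, and

$$f_O(\mathbf x)=f_\emptyset(\mathbf x)=g\!\left(\frac{|X_1|}N\right)+h\!\left(\frac{|X_2|}N\right)\le V:=\frac{a^2+\alpha(1-a)^2}{2}.\tag{3.2}$$

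If $O$ is a base, then $(O,\emptyset)$ is feasible. Since $r/N\ge1/\lambda>\delta$,

$$\mathrm{OPT}(f_O)\ge f_O(O,\emptyset)=a\delta-\frac{\delta^2}2+\left(\frac rN-\delta\right)(a-\delta)=\frac{(a-\delta)r}N+\frac{\delta^2}2\ge\frac{a-\delta}\lambda.\tag{3.3}$$

*Hiding the base.* Let $K=\lceil2/\delta\rceil$ and $\gamma=\delta/12$, and draw $O$ as in Lemma 2.3. Fix the random bits of the algorithm and run it on $f_\emptyset$, which is itself an admissible input. Its queries and its output form a list of at most $\exp(\gamma r)+1$ solutions. This list does not depend on $O$, and each support in it has size at most $N$. So all these solutions miss $O$, except with probability at most

$$(\exp(\gamma r)+1)\exp(-\delta N/6)\le2\exp(-\gamma r).$$

When they all miss $O$, the run on $f_O$ is identical to the run on $f_\emptyset$ by (3.2), and its output has value at most $V$. In the remaining case the output has value at most $\mathrm{OPT}(f_O)$. Averaging over $O$ and the random bits, and using (3.3), we get

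$$\mathbb E\left[\frac{f_O(\mathbf s)}{\mathrm{OPT}(f_O)}\right]\le\frac{\lambda V}{a-\delta}+2\exp(-\gamma r).$$

The same bound therefore holds for some fixed base $O$. If we take $\delta$ small and then $r_0$ large, the right side is at most $\lambda V/a+\varepsilon$.

*The choice of $a$.* We have

$$\frac Va=\frac12\left((1+\alpha)a+\frac\alpha a\right)-\alpha.$$

For $a=\sqrt{\alpha/(1+\alpha)}$ this equals $\rho(\alpha)$, and this value of $a$ is at least $\sqrt2-1$ exactly when $\alpha\ge\alpha_0$. For the last assertion take $a=\sqrt2-1$. Then $(1-a)^2=2a^2$, so $V/a=(\sqrt2-1)(\alpha+\frac12)$. □

The next theorem shows that the bound $\rho(\alpha)$ for $\lambda=1$ is attained on every matroid.

**Theorem 3.2.** Let $c=\sqrt{1+1/\alpha}$, $\theta=\alpha(c-1)$ and $\pi=\alpha/(1+\alpha)$. For every matroid and every locally α-bisubmodular $f$ with $f(\mathbf 0)\ge0$, the output of SKEW$(\theta,\pi)$ satisfies $\mathbb Ef(\mathbf s)\ge\rho(\alpha)\,\mathrm{OPT}$.

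*Proof.* Since $1\le c\le1+1/\alpha$, we have $0\le\theta\le1$. Let $\mathbf s^j$ be the solution after $j$ iterations, and let $(e_j,i_j)$ be the pair added in iteration $j$. We construct solutions $\mathbf o^j\succeq\mathbf s^j$ whose supports are bases, starting from the optimal solution $\mathbf o^0$ of Lemma 2.2(a).

Given $\mathbf o^{j-1}$, apply Lemma 2.2(b) with $A=\operatorname{supp}(\mathbf s^{j-1})$, $B=\operatorname{supp}(\mathbf o^{j-1})$ and $e=e_j$, and call the resulting element $o_j$. Let $\mathbf z$ be $\mathbf o^{j-1}$ with $o_j$ removed, and put $\mathbf o^j=\mathbf z+(e_j,i_j)$. We choose $o_j$ before the label $i_j$ is drawn. At the end, $\mathbf o^r=\mathbf s^r=\mathbf s$.

We claim that, conditionally on everything that precedes the choice of $i_j$,

$$\mathbb E\big[f(\mathbf o^{j-1})-f(\mathbf o^j)\big]\le c\,\mathbb E\big[f(\mathbf s^j)-f(\mathbf s^{j-1})\big].\tag{3.4}$$

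Put $y_i=\Delta_{e_j,i}f(\mathbf s^{j-1})$ and $b_i=\Delta_{e_j,i}f(\mathbf z)$. Then $w=\max\{y_1,y_2\}$ and $v=\min\{y_1,y_2\}$. Lemma 2.1 on the base $\operatorname{supp}(\mathbf z)\cup\{e_j\}$ gives

$$b_1\le y_1,\qquad b_2\le y_2,\qquad \alpha b_1+b_2\ge0.\tag{3.5}$$

In particular $w\ge0$. The element $o_j$ belongs to $\mathcal I(\mathbf s^{j-1})$. So (2.2) on the base $B$, together with step 3, gives $f(\mathbf o^{j-1})-f(\mathbf z)\le w$. Hence

$$f(\mathbf o^{j-1})-f(\mathbf o^j)\le w-b_{i_j}.\tag{3.6}$$

*Case 1: $v\le\theta w$.* The algorithm gains $w$, and the unused label satisfies $b_{3-i_j}\le\theta w$. By (3.5),

$$b_{i_j}\ge-\max\{\alpha,1/\alpha\}\,\theta w=-(c-1)w.$$

Thus the right side of (3.6) is at most $cw$.

*Case 2: $v>\theta w$.* Now $\mathbb E\,b_{i_j}=(\alpha b_1+b_2)/(1+\alpha)\ge0$, so the left side of (3.4) is at most $w$. Since $\alpha\le1$, the expected gain is

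$$\frac{\alpha y_1+y_2}{1+\alpha}\ge\frac{\alpha w+v}{1+\alpha}\ge\frac{(\alpha+\theta)w}{1+\alpha}=\frac{\alpha c\,w}{1+\alpha}=\frac wc.$$

This proves (3.4). Taking expectations and summing over $j$ yields

$$\mathrm{OPT}-\mathbb Ef(\mathbf s)\le c\,\big(\mathbb Ef(\mathbf s)-f(\mathbf 0)\big)\le c\,\mathbb Ef(\mathbf s).$$

Therefore $\mathbb Ef(\mathbf s)\ge\mathrm{OPT}/(1+c)=\rho(\alpha)\,\mathrm{OPT}$. □

Both theorems extend to $k$ labels when $\alpha=1$. By Ward and Živný [(14), 2016], a function with $k\ge2$ labels is $k$-submodular exactly when it is orthant submodular and the gains of any two distinct labels of an element have a nonnegative sum.

**Corollary 3.3.** Fix $k\ge2$. For nonnegative functions that are defined on the feasible solutions of a matroid and are $k$-submodular on each independent set, the optimal ratio of a randomized algorithm with polynomially many queries is $\sqrt2-1$.

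*Proof.* For the lower bound take $\alpha=\lambda=1$ and use the function $f_O(X_1,X_2\cup\dots\cup X_k)$. It is $k$-submodular on each independent set, because label 2 of $f_O$ never has a negative gain. Merging the labels $2,\dots,k$ turns any algorithm for this function into an algorithm for $f_O$ with the same ratio and number of queries.

For the algorithm, let step 3 range over all $k$ labels, and apply steps 4–6 to the two best labels of the selected element. Inequality (3.6) still holds, and (3.5) holds for these two labels. So the proof of Theorem 3.2 applies. □

## 4 Deterministic case

The lower bounds of this section hold for nonnegative functions that are α-bisubmodular on all of $E$, which is the class stated in [(1)]. Here it is the algorithm that is restricted.

Call an algorithm *incremental* if it starts from $\mathbf s=\mathbf 0$ and works in rounds. In each round it learns $f(\mathbf s)$ and the gains $\Delta_{e,i}f(\mathbf s)$ for all $e\in\mathcal I(\mathbf s)$ and $i\in\{1,2\}$. It then either adds one such pair $(e,i)$ permanently, or stops and returns $\mathbf s$. It knows $\alpha$ and the matroid, and has unlimited time and memory, but has no other access to $f$. GREEDY and SKEW are incremental.

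**Theorem 4.1.** Let $\alpha\in(0,1]$ and $\varepsilon>0$. Let $c=(1+\sqrt{5+4/\alpha})/2$ and $\theta=\alpha(c-1)$.

(a) The deterministic algorithm SKEW$(\theta,0)$ returns a solution with $f(\mathbf s)\ge\sigma(\alpha)\,\mathrm{OPT}$ for every matroid and every locally α-bisubmodular $f$ with $f(\mathbf 0)\ge0$.

(b) For every deterministic incremental algorithm, there are a partition matroid and a nonnegative function $f$, α-bisubmodular on $E$, such that $\mathrm{OPT}>0$ and $f(\mathbf s)\le(\sigma(\alpha)+\varepsilon)\,\mathrm{OPT}$.

(c) For GREEDY with deterministic tie-breaking, (b) holds with $\alpha/(2\alpha+1)$ in place of $\sigma(\alpha)$.

*Proof.* We have $c(c-1)=1+1/\alpha$, $c\ge2$ and $\sigma(\alpha)=1/(1+c)$. Hence $c\theta=1+\alpha$ and $0<\theta\le1$.

For (a) we prove (3.4) with the present value of $c$. Case 1 of Theorem 3.2 used only $\theta=\alpha(c-1)$, so it is unchanged. In Case 2 the algorithm uses label 2 and gains $y_2\ge\theta w$. By (3.5) we have $b_2\ge-\alpha y_1\ge-\alpha w$. So the right side of (3.6) is at most $(1+\alpha)w=c\theta w\le cy_2$. Summing over the iterations gives (a).

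For (b) and (c) we use an adversary with a parameter $\eta\in(0,1]$. Put

$$L=1+\eta/\alpha,\qquad\omega(0)=0,\quad\omega(1)=1,\quad\omega(2)=\eta.$$

The ground set consists of $r>\lceil L\rceil$ disjoint pairs, and a set is independent if it contains at most one element of each pair.

*The answers.* The adversary reports $f(\mathbf 0)=0$ and sets $W_0=1$. In round $j$ it reports the gain $W_{j-1}\,\omega(i)$ for label $i$ of every element in an untouched pair. Suppose that the algorithm adds $(e_j,i_j)$. Let $P_j=\{e_j,o_j\}$ be the pair containing $e_j$, and set

$$d_j=\begin{cases}W_{j-1}&\text{if }i_j=1,\\ \alpha W_{j-1}&\text{if }i_j=2,\end{cases}\qquad W_j=W_{j-1}-d_j.$$

Then $0\le W_j\le(1-\alpha)^j$ for $j\ge1$. If the algorithm stops early, we continue with arbitrary choices until round $r$. This cannot lower its value, since all reported gains are nonnegative.

*The function.* Put $m_j(\mathbf x)=\omega(\mathbf x(e_j))+\omega(\mathbf x(o_j))$ and $\varphi_j(\mathbf x)=\min\{L,\sum_{l>j}m_l(\mathbf x)\}$. Let $\chi_j(\mathbf x)$ be $0$ if $\mathbf x(e_j)=i_j$, and $1$ otherwise. Define on $3^E$

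$$f(\mathbf x)=\sum_{j=1}^rW_{j-1}\,m_j(\mathbf x)+\sum_{j=1}^rd_j\,\chi_j(\mathbf x)\,\varphi_j(\mathbf x).\tag{4.1}$$

This function is nonnegative, and $f(\mathbf 0)=0$.

*Consistency with the answers.* Let $\mathbf s^{j-1}$ be the solution before round $j$. At $\mathbf s^{j-1}$ the second sum in (4.1) vanishes, because $\chi_l=0$ for $l<j$ and $\varphi_l=0$ for $l\ge j$. Now add $(e,i)$ with $e\in P_k$ and $k\ge j$. Since $\omega(i)\le1\le L$, the $l$-th term of that sum becomes $d_l\,\omega(i)$ for $j\le l<k$. The other terms stay zero. The gain is therefore

$$\Big(W_{k-1}+\sum_{j\le l<k}d_l\Big)\omega(i)=W_{j-1}\,\omega(i),$$

as reported.

*α-Bisubmodularity.* The first sum in (4.1) has constant nonnegative gains. Each $\varphi_j$ is monotone, is orthant submodular, and does not depend on the label of $e_j$. Each $\chi_j$ is nonincreasing with respect to $\preceq$. The gains of the product $\chi_j\varphi_j$ are as follows:

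- for $e\ne e_j$, the gain is $\chi_j\,\Delta_{e,i}\varphi_j\ge0$;
- for $(e_j,i_j)$, the gain is $-\varphi_j\ge-L$;
- for $(e_j,3-i_j)$, the gain is $0$.

All three are nonincreasing in $\mathbf x$, so $f$ satisfies (2.2).

Both gains of each $o_j$ are nonnegative. For $e_j$, the only negative contribution comes from the term $d_j\chi_j\varphi_j$. It lowers $\alpha\Delta_{e_j,1}f+\Delta_{e_j,2}f$ by at most $\alpha d_jL$ if $i_j=1$, and by at most $d_jL$ if $i_j=2$. In both cases this amount equals $\alpha LW_{j-1}$. Hence

$$\alpha\Delta_{e_j,1}f(\mathbf x)+\Delta_{e_j,2}f(\mathbf x)\ge(\alpha+\eta)W_{j-1}-\alpha LW_{j-1}=0.$$

By Lemma 2.1, $f$ is α-bisubmodular on $E$.

*The gap.* The algorithm obtains $f(\mathbf s)=\sum_jW_{j-1}\,\omega(i_j)\ge\eta$. Giving label 1 to $o_1,\dots,o_r$ is feasible, and $\sum_{j>r-\lceil L\rceil}d_j\le W_{r-\lceil L\rceil}$. Thus

$$\mathrm{OPT}\ge\sum_{j=1}^r\big(W_{j-1}+d_j\min\{L,r-j\}\big)\ge\sum_{j=1}^r(W_{j-1}+Ld_j)-L(1-\alpha)^{r-\lceil L\rceil}.\tag{4.2}$$

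For (b) take $\eta=\theta$, so that $L=c$. If $i_j=1$, then $W_{j-1}+Ld_j=(1+c)W_{j-1}$. If $i_j=2$, then

$$W_{j-1}+Ld_j=(1+\alpha+\theta)W_{j-1}=(1+c)\,\theta\,W_{j-1}.$$

So (4.2) gives $\mathrm{OPT}\ge(1+c)f(\mathbf s)-c(1-\alpha)^{r-\lceil c\rceil}$. Since $f(\mathbf s)\ge\theta$, assertion (b) follows for large $r$.

For (c) take $\eta<1$. GREEDY chooses $i_1=1$, so $W_j=0$ for all $j\ge1$ and $f(\mathbf s)=1$. The first inequality in (4.2) gives $\mathrm{OPT}\ge1+L=2+\eta/\alpha$. Taking $\eta$ close to $1$ proves (c). □

## 5 Conclusion

The analysis of GREEDY assumes only that $f(\mathbf 0)\ge0$ and that $f$ is α-bisubmodular on independent sets. Under these assumptions, its ratio $\alpha/(2\alpha+1)$ can be raised to $\sqrt{\alpha^2+\alpha}-\alpha$ by randomization in the same running time, and no algorithm with polynomially many queries achieves a larger constant. For deterministic incremental algorithms the limit is $2/(3+\sqrt{5+4/\alpha})$, even on nonnegative functions that are α-bisubmodular everywhere.

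For nonnegative locally α-bisubmodular functions, our bounds coincide when $\alpha\ge(\sqrt2-1)/2$. For smaller $\alpha$ they only place the optimal ratio between $\sqrt{\alpha^2+\alpha}-\alpha$ and $(\sqrt2-1)(\alpha+\frac12)$. We do not determine the optimal ratio of unrestricted algorithms for functions that are α-bisubmodular everywhere.
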